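# A Shared Global State Can Improve the Mean-Field Approximation of Multi-Agent Reinforcement Learning: An Exact Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Field Control (MFC) approximates an $N$-agent Multi-Agent Reinforcement Learning (MARL) problem with a shared global state to within $\mathcal O(1/\sqrt N)$. This known bound does not involve the size of the global state space $\mathcal G$. We show that, over long horizons, the true error does, and that a larger $\mathcal G$ helps. For a stationary policy with stable dynamics, let $e_N$ be the long-run error in the worst case over Lipschitz rewards. We prove that $e_N=o(1/\sqrt N)$ if the information that the global state passes to the population equals the rate at which the population dynamics contract volume, and that $e_N=\Theta(1/\sqrt N)$ otherwise. The dynamics may be nonlinear, and the global state may react to the agents. In a special case we find the exact exponent of $e_N$ for almost every policy. As a function of $\log|\mathcal G|$, it stays at $1/2$ up to a threshold and then rises linearly to $1$. Finally, when the global state is a single bit, the rate depends on the arithmetic of the transition probabilities.

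## 1 Introduction

Large teams of agents, such as vehicle fleets or firms, often react to a common signal like a price or a demand pattern. Cooperative MARL models these teams, but its joint state space grows exponentially with the number of agents. MFC avoids this growth by passing to an infinite population. Its usefulness depends on the size of the resulting error.

Mondal, Aggarwal and Ukkusuri (2023) bounded this error when the agents share a non-decomposable global state. Their bound has order $1/\sqrt N$ and, as they emphasize, is independent of $|\mathcal G|$. Thus a large global state space does no harm.

Can it do good? The rate $1/\sqrt N$ arises as follows. The empirical distribution fluctuates around the mean field by about $1/\sqrt N$, and a Lipschitz reward with a kink at the mean field turns this fluctuation into a bias. A global state makes the mean field random, and so harder to hit with a kink. However, a finite global state generates an iterated function system, whose stationary law is often a fractal, and a Lipschitz reward can have kinks all over a fractal. In this paper we determine exactly when the global state removes the bias.

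### 1.1 Our Contribution

We compare two numbers attached to a policy. The first, $I_G\le\log|\mathcal G|$, is the information that the global state passes to the mean field in one step. The second, $\chi$, is the rate at which the mean-field dynamics contract volume. Theorem 1 shows that $\kappa\triangleq\chi-I_G$ is nonnegative and that
$$c\kappa^3\le\liminf_N\sqrt N e_N\le\limsup_N\sqrt N e_N\le C\kappa^{1/4}.$$
Hence the rate $1/\sqrt N$ is beaten if and only if $\kappa=0$. This requires $|\mathcal G|\ge e^{\chi}$.

We then study a model with local state space $\mathcal X$, in which each attempted move fails with probability $\lambda$. For $\lambda$ below an absolute constant and almost every policy in a natural class, Theorem 2 gives
$$e_N=N^{-\beta+o(1)},\qquad \beta=\frac12+\frac14\left(\frac{\log|\mathcal G|}{\log(1/\lambda)}-|\mathcal X|+1\right)\ \text{truncated to }\left[\tfrac12,1\right].$$
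The upper bound holds for all $\lambda<1/2$. With $|\mathcal X|=|\mathcal G|=2$, the same model has error $o(1/\sqrt N)$ at $\lambda=0.618$ and error $\Theta(1/\sqrt N)$ at $\lambda=(\sqrt5-1)/2$ (Corollary 1).

### 1.2 Related Works

**Rates for MFC:** Bounds of order $1/\sqrt N$ on finite spaces are given by Gu et al. (2021) and Mondal et al. (2023). Motte and Pham (2023) and Munoz (2026) obtain rates on continuous spaces that remain valid under common noise. Laurière and Talbi (2026, Section 4.2) give a one-step example in which Gaussian common noise speeds up convergence by spreading the mean around a kink. With finite $\mathcal G$ and a fixed initial state, the mean field has an atomic law at every finite time, so that argument does not apply.

**Steady-State Accuracy:** For smooth rewards and smooth stable dynamics the error is $\mathcal O(1/N)$ (Gast, 2017; Gast et al., 2018). We borrow the Poisson equation method from this literature (see also Ying, 2016), but our rewards are only Lipschitz.

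**Rates in de Finetti's Theorem:** The closest earlier work is Mijoule et al. (2016). They study the Wasserstein distance between the mean of $N$ exchangeable bits and its limit. They prove the rate $1/N$ for smooth mixing densities and give examples with every exponent in $[1/2,1]$. Our Lemma 6 follows their Gaussian replacement. In contrast, Theorem 1 is a necessary and sufficient condition, and it covers interacting agents and singular limit laws.

**Iterated Function Systems:** Lemma 1 is a standard stability argument (cf. Barnsley et al., 1988). The quantity $I_G$ is a version of the projection entropy of Feng and Hu (2009), whose relation to dimension is known for conformal and affine maps (Feng and Hu, 2009; Feng, 2023). Entropy increments between scales are a central tool of Hochman (2014) and Breuillard and Varjú (2020). Wu and Verdú (2011) relate dimension to estimation in weak Gaussian noise. The almost-everywhere Sobolev bound that we use is the classical averaging argument (see Peres and Schlag, 2000). To our knowledge, the link with the finite-population error and the matching lower bound in Theorem 2 are new.

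## 2 MARL with Shared Global State

We use the model of Mondal et al. (2023) under their Assumption 3, so that rewards and transitions do not depend on the action distribution. The local state space $\mathcal X$, action space $\mathcal U$ and global state space $\mathcal G$ are finite, and $d\triangleq|\mathcal X|-1\ge1$.

Let $\mu_t^N\in\Delta(\mathcal X)$ be the empirical distribution of the local states $x_t^1,\dots,x_t^N$, and let $g_t^N$ be the global state. Under a stationary policy $\pi$,
$$u_t^i\sim\pi(x_t^i,\mu_t^N,g_t^N),\qquad x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^N,g_t^N),\qquad g_{t+1}^N\sim P_G(\mu_t^N,g_t^N),$$
where all draws are conditionally independent. The value of $\pi$ is
$$V_N\triangleq\frac1N\sum_{i=1}^N\mathbb E\sum_{t\ge0}\gamma^t r(x_t^i,u_t^i,\mu_t^N,g_t^N).$$
We write $|\cdot|_1$ for the $L_1$ norm and $|\cdot|$ for the Euclidean norm. Let $\mathcal R$ be the class of rewards that are bounded by $1$ in absolute value and $1$-Lipschitz in $\mu$ for $|\cdot|_1$.

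## 3 Mean-Field Control (MFC) Framework

Define
$$K(x,\mu,g)\triangleq\sum_u\pi(x,\mu,g)(u)P(x,u,\mu,g),\qquad F_g(\mu)\triangleq\sum_x\mu(x)K(x,\mu,g),$$
$$r^{\mathrm{MF}}(\mu,g)\triangleq\sum_{x,u}\mu(x)\pi(x,\mu,g)(u)\,r(x,u,\mu,g).$$
The infinite population evolves as $\mu_{t+1}=F_{g_t}(\mu_t)$ and $g_{t+1}\sim P_G(\mu_t,g_t)$. Started from $(\mu_0^N,g_0^N)$, its value is $V_\infty\triangleq\sum_t\gamma^t\mathbb E\,r^{\mathrm{MF}}(\mu_t,g_t)$.

We identify the affine hull of $\Delta(\mathcal X)$ isometrically with $\mathbb R^d$, placing the origin at the uniform distribution. Jacobians $\nabla F_g$ and densities refer to these coordinates.

## 4 Approximation Result

**Assumption 1.** The functions $\pi$, $K$ and $P_G$ are Lipschitz in $\mu$ for $|\cdot|_1$, with constants $L_Q$, $L_K$ and $L_G$.

This follows from the Lipschitz assumptions of Mondal et al. (2023), with $L_K\le L_P+L_Q$ in their notation.

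**Assumption 2.**

(a) $\theta\triangleq\tau+L_K<1$, where $\tau\triangleq\frac12\sup_{x,x',\mu,g}|K(x,\mu,g)-K(x',\mu,g)|_1$.

(b) There are $\delta_0>0$ and $g_*\in\mathcal G$ such that $K(x,\mu,g)(y)\ge\delta_0$ and $P_G(\mu,g)(g_*)\ge\delta_0$ for all $x,y,\mu,g$.

Assumption 2 makes both systems forget their initial conditions. It also keeps the local noise non-degenerate.

**Assumption 3.** Each $F_g$ is continuously differentiable, and $|F_g(\mu)-F_g(\bar\mu)|_1\ge\theta_0|\mu-\bar\mu|_1$ for some $\theta_0>0$.

By Lemma 1 below, the chains $(\mu_t^N,g_t^N)$ and $(\mu_t,g_t)$ have unique stationary laws $\rho_N$ and $\rho$. The long-run error is
$$e_N\triangleq\sup_{r\in\mathcal R}\lim_{\gamma\to1}(1-\gamma)|V_N-V_\infty|=\sup_{r\in\mathcal R}|\rho_N(r^{\mathrm{MF}})-\rho(r^{\mathrm{MF}})|.$$
For the stationary mean-field chain, with $H$ denoting Shannon entropy, define
$$I_G\triangleq H(g_1|\mu_0,g_0)-H(g_0|\mu_1,g_1),\qquad\chi\triangleq-\mathbb E\log|\det\nabla F_{g_0}(\mu_0)|,\qquad\kappa\triangleq\chi-I_G.$$
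If $P_G$ is constant, then $I_G$ is the mutual information between $g_0$ and $\mu_1$. We also define the information dimension
$$\dim\rho\triangleq\limsup_{s\to0}\frac{H(\lfloor\mu_0/s\rfloor)}{\log(1/s)}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $|\mathcal X|$, $|\mathcal G|$ and the constants in the assumptions, with the following properties.*

*(a) We have $\kappa\ge0$ and*
$$c\kappa^3\le\liminf_{N\to\infty}\sqrt N e_N\le\limsup_{N\to\infty}\sqrt N e_N\le C\kappa^{1/4}.$$

*(b) We have $\kappa=0$ if and only if $\dim\rho=d$.*

*(c) For all $N\ge2$, all $\gamma\in(0,1)$ and all initial states,*
$$\Big|\sup_{r\in\mathcal R}(1-\gamma)|V_N-V_\infty|-e_N\Big|\le C(1-\gamma)\frac{\log N}{\sqrt N}.$$

The proof is in Appendix A. Theorem 1 allows only two behaviors: $\sqrt Ne_N$ either tends to zero or stays bounded away from zero. Since $\chi\ge d\log(1/\theta)$ and $I_G\le\log|\mathcal G|$, the first behavior requires $|\mathcal G|\ge\theta^{-d}$. By part (b), it occurs whenever the stationary mean field has a density. Part (c) carries the dichotomy over to discounted values whose horizon $1/(1-\gamma)$ grows faster than $\log N$.

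## 5 Exact Exponents in a Special Case

Let $\mathcal U=\mathcal X$, and let the global states be independent and uniform. An agent's action is the state it tries to reach, and the attempt fails with probability $\lambda\in(0,1)$:
$$P(x,u,\mu,g)=\lambda\mathbf 1_x+(1-\lambda)\mathbf 1_u.$$
Here $\mathbf 1_x$ is a one-hot vector. We consider the policies $\pi(x,\mu,g)=q_g$, where each $q_g$ lies in the interior of $\Delta(\mathcal X)$. Then $F_g(\mu)=\lambda\mu+(1-\lambda)q_g$, Assumptions 1–3 hold, and $\chi=d\log(1/\lambda)$. Put
$$\sigma\triangleq\frac12\left(\frac{\log|\mathcal G|}{\log(1/\lambda)}-d\right).$$

**Theorem 2.** *There is an absolute constant $\lambda_0\in(0,1/2)$ such that the following hold, with implied constants depending on the model and on $q$.*

*(a) If $\sigma<0$, then $e_N=\Theta(N^{-1/2})$ for every $q$.*

*(b) If $0\le\sigma\le1$ and $\lambda<1/2$, then $e_N\le N^{-(1+\sigma)/2+o(1)}$ for Lebesgue-almost every $q$.*

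*(c) If $0\le\sigma\le1$ and $\lambda\le\lambda_0$, then $e_N=\Omega\big(N^{-(1+\sigma)/2}(\log N)^{-4}\big)$ for almost every $q$.*

*(d) If $\sigma>1$ and $\lambda<1/2$, then $e_N=\Theta(1/N)$ for almost every $q$.*

The proof is in Appendix G. The value of $\lambda_0$ that it gives is very small, and we have not optimized it. As an illustration, take $|\mathcal X|=2$ and $\lambda=0.3$. Three global states never improve on $1/\sqrt N$. For almost every policy, four give a polynomial improvement and thirty-eight give $1/N$.

For $\lambda>1/2$, a single shared bit can be enough, but counting global states no longer decides the rate.

**Corollary 1.** *Let $|\mathcal X|=|\mathcal G|=2$, $q_1\ne q_2$ and $\lambda\in(1/2,1)$. If $\lambda$ is rational or transcendental, then $e_N=o(N^{-1/2})$. If $1/\lambda$ is a Pisot number, such as the golden ratio, then $e_N=\Theta(N^{-1/2})$.*

*Proof.* The stationary law of $\mu_0$ is an affine image of the Bernoulli convolution, the law of $\sum_k\pm\lambda^k$ with independent fair signs. This measure is exact dimensional (Feng and Hu, 2009), so its dimension equals $\dim\rho$.

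The dimension is $1$ for transcendental $\lambda$ (Varjú, 2019, Theorem 3). It is also $1$ for algebraic $\lambda$ that are not roots of a nonzero polynomial with coefficients in $\{-1,0,1\}$ (Hochman, 2014), which includes all rational $\lambda$. It is less than $1$ in the Pisot case (Garsia, 1963; see the introduction of Varjú, 2019). Now apply Theorem 1. ∎

**Remark 1.** Independence from the action distribution $\nu$ is needed. In the model above, the reward $\frac12|\nu-q_g|_1$ vanishes in the mean-field system. In the $N$-agent system it has mean of order $1/\sqrt N$, whatever the size of $\mathcal G$.

## 6 Proof Outline

### 6.1 An Equivalent Representation

Let $T_N$ and $T$ be the transition operators of the two chains. Averaging over the actions gives $V_N=\sum_t\gamma^tT_N^tr^{\mathrm{MF}}$, and likewise $V_\infty=\sum_t\gamma^tT^tr^{\mathrm{MF}}$.

For a function $f(\mu,g)$, let $\operatorname{Lip}f$ be its Lipschitz constant in $\mu$, and let $\operatorname{osc}f\triangleq\sup f-\inf f$. Define
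$$W_N\triangleq\sup\{|\rho_N(f)-\rho(f)|:\ |f|\le1,\ \operatorname{Lip}f\le1\}.$$
Every such $f$ belongs to $\mathcal R$, and $\operatorname{Lip}r^{\mathrm{MF}}\le2+L_Q$ for $r\in\mathcal R$. Hence
$$W_N\le e_N\le(2+L_Q)W_N.\tag{1}$$
For $f$ as above, Lemma 1 shows that $v\triangleq\sum_t(T^tf-\rho(f))$ satisfies $\operatorname{Lip}v\le C$ and $v-Tv=f-\rho(f)$. Integrating against $\rho_N$, we obtain, for the stationary $N$-agent chain and any $m\ge1$,
$$\rho_N(f)-\rho(f)=\mathbb E\big[v(\mu_m^N,g_m^N)-v(F_{g_{m-1}^N}(\mu_{m-1}^N),g_m^N)\big].\tag{2}$$

### 6.2 Main Steps

**Step 1:** We measure the roughness of $\rho$ at scale $s$ by the entropy it gains when Gaussian noise is increased from size $s$ to a fixed multiple of $s$. Stationarity forces this gain to be comparable to $\kappa$ at every small scale (Lemma 3).

**Step 2:** Local noise makes $\rho_N$ smooth at scales between $1/N$ and $1/\sqrt N$. If $\kappa>0$, then $\rho$ is rough at those scales, so the two laws must differ (Lemma 4).

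**Step 3:** In (2), both population arguments are close to $\mu_m$ plus a centered fluctuation of size $1/\sqrt N$. If $\kappa=0$, then $\rho$ is nearly uniform at this scale, and such a fluctuation has no first-order effect on a Lipschitz function (Lemma 5).

**Step 4:** For Theorem 2, we show that the part of $\rho$ at frequency $\lambda^{-n}$ has $L^1$ norm about $\lambda^{\sigma n}$. The lower bound rests on a count of nearly coplanar quadruples in a Cantor set (Lemma 7).

## 7 Conclusions

The long-run mean-field error depends on the size of the global state space. The rate $1/\sqrt N$ is beaten exactly when $I_G=\chi$, and a finite global state can bring the error down to $1/N$ for all Lipschitz rewards at once. Our results concern a fixed stationary policy. The upper bounds pass to optimal values over a finite class of such policies, but we do not treat optimization over a continuum of policies. We also leave open whether Theorem 2(c) holds for all $\lambda<1/2$.

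## A Proof of Theorem 1

In Appendices A–F, the constants $c,C$ are as in Theorem 1 and may change from line to line. The chain $(\mu_t,g_t)$ is stationary, and $Z$ is a standard Gaussian vector in $\mathbb R^d$, independent of everything else. The lemmas are proved in Appendices B–F.

### A.1 Stability Lemma

**Lemma 1.** *For $S\in\{T,T_N\}$ and $t\ge0$,*
$$\operatorname{osc}S^tf+\operatorname{Lip}S^tf\le Ce^{-ct}(\operatorname{osc}f+\operatorname{Lip}f).$$
*Both chains have unique stationary laws. If $|f|\le1$ and $\operatorname{Lip}f\le1$, then $|T_N^tf-T^tf|\le C/\sqrt N$ for all $t$. In particular, $W_N\le C/\sqrt N$.*

### A.2 Entropy Lemmas

Let $h$ denote differential entropy. For a bounded random vector $X$ and a finite-valued random variable $D$, define
$$\mathcal H_s(X,D)\triangleq h(X+sZ|D)+H(D),\qquad\mathcal J_s(X,D)\triangleq\mathbb E\big|\mathbb E[Z|X+sZ,D]\big|^2.$$
We omit the arguments when $(X,D)=(\mu_0,g_0)$.

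Let $p_a$ be the sub-probability density of $X+sZ$ on $\{D=a\}$. Then $s\nabla\log p_a(y)=-\mathbb E[Z|X+sZ=y,D=a]$, so $s^{-2}\mathcal J_s(X,D)$ is a conditional Fisher information. It is nonincreasing in $s$. De Bruijn's identity therefore gives
$$\frac{d\mathcal H_s(X,D)}{d\log s}=\mathcal J_s(X,D),\qquad\mathcal H_{2s}(X,D)-\mathcal H_s(X,D)\ge\tfrac38\mathcal J_{2s}(X,D).\tag{3}$$
The vector $Y=\mathbb E[Z|X+sZ,D]$ satisfies $\mathbb E|Y|=s\sum_a\|\nabla p_a\|_1$. By the inequalities of Hölder and Jensen, $\mathbb E|Y|^2\le(\mathbb E|Y|)^{2/3}(\mathbb E|Z|^4)^{1/3}$. Hence
$$c\,\mathcal J_s(X,D)^{3/2}\le s\sum_a\|\nabla p_a\|_1\le\mathcal J_s(X,D)^{1/2}.\tag{4}$$

**Lemma 2.** *(a) If $D'$ is finite-valued and determines $D$, then $\mathcal H_s(X,D')-\mathcal H_s(X,D)\to H(D'|X,D)$ as $s\to0$.*

*(b) If $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz for $|\cdot|$ on the support of $X$, with $\varepsilon\le1/4$, then $|h(\Phi(X)+sZ)-h(X+sZ)|\le C\varepsilon$ for all $s>0$.*

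**Lemma 3.** *Let $n$ be the least integer with $\sqrt{|\mathcal X|}\theta^n\le1/2$, and put $\Lambda\triangleq\sqrt{|\mathcal X|}\theta_0^{-n}$. Then*
$$\limsup_{s\to0}(\mathcal H_{2s}-\mathcal H_s)\le n\kappa\le\liminf_{s\to0}(\mathcal H_{\Lambda s}-\mathcal H_s).\tag{5}$$
*Moreover, $\limsup_{s\to0}\mathcal J_s(\mu_m,D)\le3n\kappa$ for every $m$ and every finite-valued $D$ that determines $g_m$.*

### A.3 Approximation Lemmas

**Lemma 4.** *For $0<s\le1$,*
$$\mathcal J_s^{3/2}\le C\Big(s\sqrt N+\frac1{Ns}+\frac{W_N}s\Big).$$

**Lemma 5.** *For every $\eta>0$, $\ \limsup_N\sqrt NW_N\le C(\eta+\sqrt\kappa/\eta)$.*

### A.4 Proof of the Theorem

(a) By (3), $\mathcal H_s$ is nondecreasing, so (5) gives $\kappa\ge0$. The upper bound follows from (1) and Lemma 5 on letting $\eta\to\kappa^{1/4}$.

Now let $\kappa>0$, and put $s=c_1\kappa^{3/2}/\sqrt N$. For large $N$, relations (3) and (5) yield $s'\in[s,\Lambda s]$ with $\mathcal J_{s'}\ge n\kappa/(2\log\Lambda)$. Lemma 4 at scale $s'$ gives
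$$c\kappa^{3/2}\le\Lambda c_1\kappa^{3/2}+o(1)+W_N/s.$$
Taking $c_1=c/(2\Lambda)$ and using (1) proves the lower bound.

(b) Let $Q=\lfloor\mu_0/s\rfloor$. Computing the mutual information of $Q$ and $\mu_0+sZ$ in two ways gives
$$H(Q)=h(\mu_0+sZ)-h(\mu_0+sZ|Q)+H(Q|\mu_0+sZ).$$
The first term is $\mathcal H_s+\mathcal O(1)$. The second lies between $h(sZ)$ and the entropy of a Gaussian with variance $\mathcal O(s^2)$, so it is $d\log s+\mathcal O(1)$. The third is $\mathcal O(1)$, because the integer vector $Q-\lfloor\mu_0/s+Z\rfloor$ has bounded second moment. Thus
$$H(Q)=d\log(1/s)+\mathcal H_s+\mathcal O(1).$$
Summing (5) over geometric scales gives $\mathcal H_s=o(\log(1/s))$ if $\kappa=0$. If $\kappa>0$, it gives $\mathcal H_s\le-c\kappa\log(1/s)$ for small $s$.

(c) Let $f=r^{\mathrm{MF}}$, and let $a_t$ be the value of $T_N^tf-T^tf-(\rho_N(f)-\rho(f))$ at the initial state. Lemma 1 gives $|a_t|\le C\min\{N^{-1/2},e^{-ct}\}$. Hence $(1-\gamma)\sum_t\gamma^t|a_t|\le C(1-\gamma)N^{-1/2}\log N$, uniformly in $r$. ∎

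## B Proof of Lemma 1

Take two $N$-agent configurations with the same global state and with $|\mu-\bar\mu|_1=2\delta$. Pair their agents so that a fraction $1-\delta$ of the pairs agree, and couple the moves in each pair maximally. The expected fraction of disagreeing pairs after one step is at most $\tau\delta+L_K\delta$. So the expected distance between the next distributions is at most $\theta|\mu-\bar\mu|_1$. The same coupling, applied to one pair drawn from a maximal coupling of $\mu$ and $\bar\mu$, shows that $F_g$ is $\theta$-Lipschitz.

For both operators, it follows that
$$\operatorname{Lip}Sf\le\theta\operatorname{Lip}f+\tfrac12L_G\operatorname{osc}f,\qquad\operatorname{osc}Sf\le\operatorname{osc}f.$$
Put $B=1+L_G/(1-\theta)$ and $\|f\|=\max\{\operatorname{osc}f,\operatorname{Lip}f/B\}$. Iterating gives $\operatorname{Lip}S^kf\le B(\theta^k+\frac12)\|f\|$.

Let $S_*$ move the population as $S$ does, but set the next global state to $g_*$. By Assumption 2(b), $S^k=\delta_0^kS_*^k+(1-\delta_0^k)S'$ for some Markov operator $S'$. Each value of $S_*^kf$ is an average of values of $S_*^{k-1}f(\cdot,g_*)$, so $\operatorname{osc}S_*^kf\le2\theta^{k-1}\operatorname{Lip}f$. Choosing $k$ with $4B\theta^{k-1}\le1$, we get
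$$\|S^kf\|\le\max\{3/4,\,1-\delta_0^k/2\}\|f\|.$$
This proves the exponential decay and the uniqueness of stationary laws. Existence holds because both chains are Feller on compact spaces.

Finally, given $(\mu,g)$, the next empirical distribution has mean $F_g(\mu)$ and total variance at most $1/N$. It is independent of the next global state. Hence $|(T_N-T)f|\le\sqrt{|\mathcal X|/N}\operatorname{Lip}f$. Insert this into
$$T_N^t-T^t=\sum_{j<t}T_N^{t-1-j}(T_N-T)T^j$$
and sum the geometric series. Letting $t\to\infty$ bounds $W_N$. ∎

## C Proof of Lemma 2

(a) The difference equals $H(D'|X+sZ,D)$, which is at least $H(D'|X,D)$ by data processing. Let $b(\cdot|y,a)$ be probability vectors that are continuous in $y$ and bounded away from zero. Then
$$H(D'|X+sZ,D)\le-\mathbb E\log b(D'|X+sZ,D)\to-\mathbb E\log b(D'|X,D).$$
Since continuous functions are dense in $L^1$, the infimum of the right side over $b$ is $H(D'|X,D)$.

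(b) The argument is in the spirit of Polyanskiy and Wu (2016). Extend $\Phi-\mathrm{id}$ to $\mathbb R^d$ by Kirszbraun's theorem. Then $\Phi$ is a bi-Lipschitz bijection with Jacobian determinant at least $(1-\varepsilon)^d$.

Let $p$ be the density of $Y=\Phi(X)+sZ$, and put $Y'=\Phi(X+sZ)$. Then $|Y'-Y|\le\varepsilon s|Z|$. The function $\log p(y)+|y|^2/(2s^2)$ is the logarithm of a mixture of exponentials, and so is convex. Therefore
$$\log p(Y')\ge\log p(Y)+\nabla\log p(Y)\cdot(Y'-Y)-\frac{|Y'-Y|^2}{2s^2}.$$
Since $\mathbb E|s\nabla\log p(Y)|^2\le d$, we obtain
$$h(X+sZ)+d\log(1-\varepsilon)\le h(Y')\le-\mathbb E\log p(Y')\le h(Y)+d\varepsilon+d\varepsilon^2/2.$$
For the reverse bound, apply this inequality to $\Phi(X)$ and $\Phi^{-1}$, noting that $\Phi^{-1}-\mathrm{id}$ is $\varepsilon/(1-\varepsilon)$-Lipschitz. ∎

## D Proof of Lemma 3

Write $H^+=H(g_1|\mu_0,g_0)$ and $H^-=H(g_0|\mu_1,g_1)$. The variables $(\mu_0,g_{0:t})$ determine the path on $[0,t]$. Since each $F_g$ is injective, $(\mu_n,g_{t:n})$ determines the path on $[t,n]$. The chain rule and the Markov property, used forward and backward in time, give
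$$H(g_{0:n}|\mu_0,g_0)=nH^+,\qquad H(g_{0:n}|\mu_n,g_n)=nH^-.$$

Fix $\varepsilon\in(0,1/4]$. Partition the simplex into finitely many small convex cells. Let $D$ record $g_{0:n}$ and the cell containing $\mu_0$. This cell is determined by $\mu_0$, and also by $(\mu_n,g_{0:n})$. By Lemma 2(a) and stationarity, as $s\to0$,
$$\mathcal H_s(\mu_0,D)=\mathcal H_s+nH^++o(1),\qquad\mathcal H_s(\mu_n,D)=\mathcal H_s+nH^-+o(1).\tag{6}$$

Given $D$, we have $\mu_n=F(\mu_0)$ with $F=F_{g_{n-1}}\circ\dots\circ F_{g_0}$. Let $A$ be the Jacobian of $F$ at a chosen point of the cell. Since $\theta_0^n|y|_1\le|Ay|_1\le\theta^n|y|_1$, the singular values of $A^{-1}$ lie in $[2,\Lambda]$.

If the cells are small enough, then $F\circ A^{-1}-\mathrm{id}$ is $\varepsilon$-Lipschitz on the image of the cell under $A$. Also, by the chain rule and stationarity, $\big|\mathbb E\log|\det A|+n\chi\big|\le\varepsilon$. Applying Lemma 2(b) conditionally on $D$ gives, uniformly in $s$,
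$$h(\mu_n+sZ|D)=h(A\mu_0+sZ|D)+\mathcal O(\varepsilon)=h(\mu_0+sA^{-1}Z|D)-n\chi+\mathcal O(\varepsilon).$$
Adding independent Gaussian noise cannot decrease entropy, so
$$\mathcal H_{2s}(\mu_0,D)-C\varepsilon\le\mathcal H_s(\mu_n,D)+n\chi\le\mathcal H_{\Lambda s}(\mu_0,D)+C\varepsilon.$$
Substitute (6), let $s\to0$, and then let $\varepsilon\to0$. This proves (5).

For the last claim, Lemma 2(a) gives $\mathcal H_{2s}(\mu_m,D)-\mathcal H_s(\mu_m,D)=\mathcal H_{2s}-\mathcal H_s+o(1)$. Now use (3) and (5). ∎

## E Proof of Lemma 4

Fix $x\ne y$ and put $b=\mathbf 1_x-\mathbf 1_y$. We first show that translating $\rho_N$ by $b/N$ changes it by at most $C/\sqrt N$ in total variation.

By Assumption 2(b), one step can be generated as follows. Each agent is marked independently with probability $2\delta_0$. A marked agent chooses uniformly between $x$ and $y$, and an unmarked agent uses the residual law. Condition on everything except the choices of the $R$ marked agents. The translation then shifts a $\mathrm{Bin}(R,1/2)$ variable by one, which changes its law by at most $2/\sqrt{R+1}$ in $L_1$. The claim follows from $\mathbb E(R+1)^{-1}\le1/(2\delta_0N)$ and stationarity.

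Let $p_g$ and $p_g^N$ be the convolutions of $\rho(\cdot,g)$ and $\rho_N(\cdot,g)$ with the density $\phi_s$ of $sZ$. Compare $\partial_bp_g^N$ with its difference quotient at step $1/N$. Since $\|\partial_b^2\phi_s\|_1\le C/s^2$, the claim gives
$$\sum_g\|\partial_bp_g^N\|_1\le C\sqrt N+\frac C{Ns^2}.$$
Convolving a function bounded by $1$ with $\partial_b\phi_s$ gives a function bounded by $C/s$ with Lipschitz constant at most $C/s^2$. By duality,
$$\sum_g\|\partial_bp_g-\partial_bp_g^N\|_1\le CW_N/s^2.$$
The vectors $b$ span $\mathbb R^d$, so (4) completes the proof. ∎

## F Proof of Lemma 5

**Step 1: Centered perturbations.** Let $v(\cdot,a)$ be $C$-Lipschitz on $\mathbb R^d$ for each value $a$ of $D$. Let $\zeta=\zeta(D,U)$, where $U$ is independent of $(X,D)$. Suppose that $\mathbb E\zeta(a,U)=0$ and $\mathbb E|\zeta(a,U)|^2\le C$ for every $a$. We claim that
$$s^{-1}\big|\mathbb E[v(X+s\zeta,D)-v(X,D)]\big|\le C\big(\eta+\eta^{-1}\mathcal J_{\eta s}(X,D)^{1/2}\big).\tag{7}$$

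Replacing $X$ by $X+\eta sZ$ changes the left side by at most $C\eta$. Let $p_a$ be the sub-probability densities of $X+\eta sZ$. The function $y\mapsto\int v(x+y,a)p_a(x)\,dx$ has Hessian bounded by $C\|\nabla p_a\|_1$, as one sees by placing one derivative on each factor. In its Taylor expansion at $0$, evaluated at $s\zeta(a,U)$, the linear term has mean zero. The remainders contribute at most $Cs\sum_a\|\nabla p_a\|_1$ to the left side of (7). Now (4) proves the claim.

**Step 2: Coupling.** Let $\Gamma(p,U)$ be the one-hot sample from $p$ obtained by applying the inverse distribution function to a uniform variable $U$. Then $\mathbb P(\Gamma(p,U)\ne\Gamma(\bar p,U))\le C|p-\bar p|_1$. With independent uniform variables $U_{t,x,i}$, define
$$\Xi_t(\mu,g)\triangleq\frac1{\sqrt N}\sum_x\sum_{i=1}^{\lfloor N\mu(x)\rfloor}\big[\Gamma(K(x,\mu,g),U_{t,x,i})-K(x,\mu,g)\big].$$
The summands are independent and centered. Hence
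$$\mathbb E|\Xi_t(\mu,g)|^2\le1,\qquad\mathbb E|\Xi_t(\mu,g)-\Xi_t(\bar\mu,g)|^2\le C\big(|\mu-\bar\mu|_1+1/N\big).\tag{8}$$
We realize the $N$-agent chain as $\mu^N_{t+1}=F_{g_t^N}(\mu_t^N)+\Xi_t(\mu_t^N,g_t^N)/\sqrt N$. The global states of both chains are drawn by $\Gamma$ from one further shared sequence of uniform variables.

By Lemma 1 and Kantorovich duality, the two stationary initial states can be coupled, independently of all the uniform variables, so that
$$\mathbb E|\mu_0^N-\mu_0|_1+\mathbb P(g_0^N\ne g_0)\le C/\sqrt N.$$
Note that the mean-field path is independent of $U\triangleq(U_{t,x,i})$.

Define $\tilde\mu_0=\mu_0^N$ and $\tilde\mu_{t+1}=F_{g_t}(\tilde\mu_t)+\Xi_t(\tilde\mu_t,g_t)/\sqrt N$. Put $Y_t=\sqrt N(\tilde\mu_t-\mu_t)$. Contraction and (8) give $\mathbb E|Y_t|_1\le C$ for all $t$. We have $\mu_t^N=\tilde\mu_t$ until the global states first differ. They therefore differ by time $m$ with probability at most $C(m+1)/\sqrt N$.

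After multiplication by $\sqrt N$, the integrand in (2) is bounded in $L^2$ by (8). The same is true of its analogue for $(\tilde\mu_t,g_t)$. Hence, for fixed $m$ and uniformly in $f$,
$$\sqrt N(\rho_N(f)-\rho(f))=\sqrt N\,\mathbb E\big[v(\tilde\mu_m,g_m)-v(F_{g_{m-1}}(\tilde\mu_{m-1}),g_m)\big]+o(1).\tag{9}$$

**Step 3: Linearization.** Let $[\mu]$ be a rounding of $\mu$ to a finite $\delta$-net of the simplex. Put $D=(g_{0:m},[\mu_0],\dots,[\mu_{m-1}])$ and $A_t=\nabla F_{g_t}([\mu_t])$. Define
$$\zeta_0=0,\qquad\zeta_{t+1}=A_t\zeta_t+\Xi_t([\mu_t],g_t).$$
Each $A_t$ contracts $|\cdot|_1$ by the factor $\theta$. So $\zeta_m$ and $A_{m-1}\zeta_{m-1}$ satisfy the hypotheses of Step 1 with $X=\mu_m$, with a constant independent of $m$, $\delta$ and $N$.

We have $Y_{t+1}=\bar A_tY_t+\Xi_t(\tilde\mu_t,g_t)$, where $\bar A_t$ is the average of $\nabla F_{g_t}$ over the segment from $\mu_t$ to $\tilde\mu_t$. Write
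$$\bar A_tY_t-A_t\zeta_t=\bar A_t(Y_t-\zeta_t)+(\bar A_t-A_t)\zeta_t.$$
The first term has $L_1$ norm at most $\theta|Y_t-\zeta_t|_1$. For the second, use Cauchy–Schwarz, the uniform continuity of $\nabla F_g$, and $\mathbb E|\tilde\mu_t-\mu_t|_1\to0$. For the difference of the noise terms, use (8). Induction on $t$ gives
$$\limsup_N\mathbb E\big[|Y_m-\zeta_m|_1+|\bar A_{m-1}Y_{m-1}-A_{m-1}\zeta_{m-1}|_1\big]\le C\theta^m+\varepsilon(\delta),$$
where $\varepsilon(\delta)\to0$ as $\delta\to0$.

The two population arguments in (9) are $\mu_m+Y_m/\sqrt N$ and $\mu_m+\bar A_{m-1}Y_{m-1}/\sqrt N$. Extend $v$ to a Lipschitz function on $\mathbb R^d$, and replace the two fluctuations by $\zeta_m$ and $A_{m-1}\zeta_{m-1}$. Apply (7) to each, with $s=1/\sqrt N$, and then apply Lemma 3. This gives
$$\limsup_N\sqrt NW_N\le C\big(\theta^m+\varepsilon(\delta)+\eta+\sqrt\kappa/\eta\big).$$
Let $\delta\to0$ and then $m\to\infty$. ∎

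## G Proof of Theorem 2

From now on, constants may depend on the model. In statements about a fixed $q$, they may also depend on $q$.

Put $M=|\mathcal G|=\lambda^{-(d+2\sigma)}$ and $z_g=(1-\lambda)q_g\in\mathbb R^d$. Let $w$ be an infinite word with independent uniform letters in $\mathcal G$. Let $\alpha$ be the law of $\sum_{k\ge0}\lambda^kz_{w(k)}$. Its support is a compact subset of the interior of the simplex. Let $\alpha^N$ be the law of the empirical distribution of $N$ independent samples from $\mu$, where $\mu\sim\alpha$.

Agents that are independent with law $\mu$ become independent with law $F_g(\mu)$ after one step. Hence $\rho$ and $\rho_N$ are the products of $\alpha$ and $\alpha^N$ with the uniform law on $\mathcal G$. By (1), $e_N$ is comparable to the Wasserstein distance $\mathsf W_1(\alpha^N,\alpha)$.

### G.1 Averaging over Policies

The definition of $\alpha$ makes sense for every $z\in\mathbb R^{d\times M}$. Let $\mathbb E_z$ denote the average over a probability density that is positive almost everywhere and whose characteristic function vanishes outside the ball of radius $\lambda$. For example, take the normalized squared modulus of the Fourier transform of a bump function of radius $\lambda/2$. Then, for $V\in\mathbb R^{d\times M}$,
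$$|\mathbb E_ze^{i\langle V,z\rangle}|\le\mathbf 1\{|V|\le\lambda\}.\tag{10}$$
Put $a(w)=\sum_k\lambda^k\mathbf 1_{w(k)}\in\mathbb R^M$, so that $\hat\alpha(\xi)=\mathbb E_we^{i\langle\xi\otimes a(w),z\rangle}$. We write $a_j=a(w_j)$ for independent words $w_j$.

Fix a smooth $\psi\ge0$ with $\int\psi^2=1$, supported in the ball $\mathcal B\subset\mathbb R^d$ of radius $\lambda$ around $(1,0,\dots,0)$. Define
$$\Psi_n(y)\triangleq\int\psi(\lambda^n\xi)e^{-i\xi\cdot y}d\xi,\qquad R_n\triangleq M^n\int\psi(\xi)^2|\hat\alpha(\lambda^{-n}\xi)|^2d\xi.$$
By Plancherel's theorem, $\|\alpha*\Psi_n\|_2^2=(2\pi)^d\lambda^{2\sigma n}R_n$.

### G.2 Regularity Lemmas

Put $K_0\triangleq2\cdot17^4$. The following lemmas are proved in Appendices H–J.

**Lemma 6.** *If $0<\beta\le1$ and $\int(1+|\xi|)^{2\beta}|\hat\alpha(\xi)|^2d\xi<\infty$, then $e_N=\mathcal O(N^{-(1+\beta)/2})$.*

**Lemma 7.** *If $\sigma\ge0$ and $K_0^3\lambda<1$, then for $n\ge1$,*
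$$\mathbb E_z|R_n-R_{n-1}|^2\le C(K_0\lambda)^n,\qquad\mathbb E_z\|\alpha*\Psi_n\|_4^4\le Cn\lambda^{4\sigma n}.$$

**Lemma 8.** *There is an absolute $\lambda_0\in(0,K_0^{-3})$ such that, if $\sigma\ge0$ and $\lambda\le\lambda_0$, then $R_n$ has a positive limit for almost every $z$.*

### G.3 Proof of the Theorem

(a) Here $\kappa\ge d\log(1/\lambda)-\log M>0$, so Theorem 1 applies.

(b) If $w_1$ and $w_2$ first differ at position $k$, then $|a_1-a_2|\ge\sqrt2\lambda^k(1-2\lambda)/(1-\lambda)$. By (10),
$$\mathbb E_z|\hat\alpha(\xi)|^2\le\mathbb P(|\xi||a_1-a_2|\le\lambda)\le C(1+|\xi|)^{-d-2\sigma}.$$
So, for almost every $z$, the integral in Lemma 6 is finite for all $\beta<\sigma$. This proves (b) for $\sigma>0$. The case $\sigma=0$ follows from Lemma 1.

(c) Lemma 7 and the Borel–Cantelli lemma give, for almost every $z$, $\|\alpha*\Psi_n\|_4^4\le n^4\lambda^{4\sigma n}$ for large $n$. By Hölder's inequality and Lemma 8,
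$$\|\alpha*\Psi_n\|_1\ge\frac{\|\alpha*\Psi_n\|_2^3}{\|\alpha*\Psi_n\|_4^2}\ge\frac{c\lambda^{\sigma n}}{n^2}.$$
Let $n$ be the least integer with $\lambda^{-n}\ge\sqrt N\log N$. View $\xi$ as a vector on $\mathcal X$ with zero sum. For $\mu\in\operatorname{supp}\alpha$ and $|\xi|\le N$,
$$\Big|\sum_x\mu(x)e^{i\xi(x)/N}\Big|^2=1-\sum_{x,y}\mu(x)\mu(y)\Big(1-\cos\frac{\xi(x)-\xi(y)}N\Big)\le1-\frac{c|\xi|^2}{N^2}.$$
Thus $|\widehat{\alpha^N}(\xi)|\le e^{-c|\xi|^2/N}$ in this range, and $\|\alpha^N*\Psi_n\|_\infty\le C\lambda^{-dn}e^{-c\log^2N}$.

We have $\Psi_n(y)=\lambda^{-dn}\Psi_0(\lambda^{-n}y)$, and $\Psi_0$ is a Schwartz function. So the integral of $|\alpha^N*\Psi_n|$ outside the ball of radius $2$ decays faster than any power of $N$. Together with the uniform bound, this shows that $\|\alpha^N*\Psi_n\|_1$ decays faster than any power of $N$.

Finally, $\|\nabla\Psi_n\|_1=C\lambda^{-n}$, so for large $N$,
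$$\mathsf W_1(\alpha^N,\alpha)\ge c\lambda^n\|(\alpha-\alpha^N)*\Psi_n\|_1\ge\frac{c\lambda^{(1+\sigma)n}}{n^2}\ge\frac{cN^{-(1+\sigma)/2}}{(\log N)^4}.$$

(d) The estimate in (b) allows $\beta=1$ in Lemma 6, which gives the upper bound. For the lower bound, take the $1$-Lipschitz function $f(\mu)=(1-\cos(2\pi N\mu(x)))/(2\pi N)$. Then $\alpha^N(f)=0$. Since $\alpha$ has a density, the Riemann–Lebesgue lemma gives $N\alpha(f)\to1/(2\pi)$. ∎

## H Proof of Lemma 6

Put $s=N^{-1/2}$. It suffices to bound $|\alpha^N(f)-\alpha(f)|$ for smooth $f$ on $\mathbb R^d$ with $|\nabla f|\le1$.

We use the following consequence of Bonis (2020, Theorem 1). If $X_i\in\mathbb R^d$ are i.i.d. and centered with identity covariance, then $N^{-1/2}\sum_{i\le N}X_i$ is within Wasserstein-2 distance $14d^{1/4}(\mathbb E|X_1|^4/N)^{1/2}$ of $Z$.

The covariance on $\mathbb R^d$ of a one-hot sample from $\mu$ is smooth and positive definite for $\mu$ near $\operatorname{supp}\alpha$. Let $S$ be a smooth, compactly supported matrix field that equals its square root on $\operatorname{supp}\alpha$. Let $\varphi\in L^2$ be the density of $\alpha$. Then
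$$\alpha^N(f)-\alpha(f)=\mathcal E(\varphi)+\mathcal O(1/N),\qquad\mathcal E(\varphi)\triangleq\int\varphi(y)\,\mathbb E[f(y+sS(y)Z)-f(y)]\,dy.$$
Let $\varphi_s$ be the convolution of $\varphi$ with a smooth compactly supported mollifier at scale $s$. Plancherel's theorem and Cauchy–Schwarz on a bounded set give
$$\|\varphi-\varphi_s\|_1\le Cs^\beta,\qquad\|\nabla\varphi_s\|_1\le Cs^{\beta-1}.$$
In particular, $|\mathcal E(\varphi-\varphi_s)|\le Cs^{1+\beta}$.

Fix $Z$, and put $b(y)=S(y)Z$ and $G(t)=\int\varphi_s(y)f(y+tb(y))\,dy$. The chain rule gives $b\cdot(\nabla f)(y+tb)=b\cdot\nabla_y[f(y+tb)]+\mathcal O(t|Z|^2)$. Integrating by parts,
$$G'(t)=-\int\operatorname{div}(\varphi_sb)(y)\,f(y+tb(y))\,dy+\mathcal O(t|Z|^2).$$
Hence $|G'(t)-G'(0)|\le Ct|Z|^2(1+\|\nabla\varphi_s\|_1)$. Since $G'(0)$ is linear in $Z$, it has mean zero. Integrating over $t\in[0,s]$ gives $|\mathcal E(\varphi_s)|\le Cs^{1+\beta}$. ∎

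## I Proof of Lemma 7

**Step 1: A packing fact.** At most $17^4$ integer vectors of norm at most $4$ lie within distance $1/4$ of a given linear subspace of dimension at most $4$. Indeed, their projections are $1/2$-separated points in a ball of radius $4$.

**Step 2: Resonant words.** Call $(w_1,\dots,w_4)$ *resonant* if
$$|c_1a_1-c_2a_2+c_3a_3-c_4a_4|\le\lambda^{n+1}\quad\text{for some }c_1,\dots,c_4\in[1-\lambda,1+\lambda].$$
Fix $j<n$ and divide by $\lambda^j$. The vector
$$\mathbf 1_{w_1(j)}-\mathbf 1_{w_2(j)}+\mathbf 1_{w_3(j)}-\mathbf 1_{w_4(j)}\tag{11}$$
then lies within $10\lambda\le1/4$ of the span of the four truncations $\sum_{i<j}\lambda^i\mathbf 1_{w_l(i)}$. By Step 1, the earlier letters together with $w_2(j),w_4(j)$ leave at most $K_0$ choices for $(w_1(j),w_3(j))$. This proves the following.

$(\ast)$ *Given $w_2$, $w_4$ and the first $k$ letters of $w_1,w_3$, resonance leaves at most $K_0^{n-k}$ choices for the first $n$ letters of $w_1,w_3$.*

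**Step 3: The first bound.** Write $|\hat\alpha(\lambda^{-n}\xi)|^2$ as an expectation over $w_1,w_2$. The event $w_1(0)=w_2(0)$ contributes exactly $R_{n-1}$ to $R_n$. Square the remainder and use (10):
$$\mathbb E_z|R_n-R_{n-1}|^2\le CM^{2n}\iint_{\mathcal B^2}\mathbb P\big(w_1(0)\ne w_2(0),\ |\xi\otimes(a_1-a_2)+\xi'\otimes(a_3-a_4)|\le\lambda^{n+1}\big)\,d\xi\,d\xi'.$$
The first row of this matrix shows that the words must be resonant. By $(\ast)$, this has probability at most $K_0^nM^{-2n}$. Given the words and $\xi'$, the bound $|a_1-a_2|\ge1$ confines $\xi$ to a set of volume at most $C\lambda^{dn}\le C\lambda^n$. The first bound follows.

**Step 4: Reduction of the second bound.** Expanding the fourth power and using (10) gives $\mathbb E_z\|\alpha*\Psi_n\|_4^4\le C\lambda^{-3dn}I_n$, where
$$I_n\triangleq\int\mathbb P(|V|\le\lambda^{n+1})\,d\xi_1d\xi_2d\xi_3,\qquad V\triangleq\xi_1\otimes a_1-\xi_2\otimes a_2+\xi_3\otimes a_3-\xi_4\otimes a_4.$$
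Here $\xi_4=\xi_1-\xi_2+\xi_3$, and all four frequencies lie in $\mathcal B$.

Let $I_n'$ be the contribution of words whose first letters are not all equal. A common first letter cancels from $V$, so $I_n=I_n'+M^{-3}I_{n-1}$. Since $M\lambda^d\ge1$, it suffices to prove
$$I_n'\le C\lambda^{dn}M^{-2n}.\tag{12}$$

Words that contribute to $I_n'$ are resonant, so (11) vanishes at $j=0$. By the symmetry $2\leftrightarrow4$, we may assume $w_1(0)=w_2(0)\ne w_3(0)=w_4(0)$.

Let $k\in\{1,\dots,n\}$ be the largest integer such that $w_1$ agrees with $w_2$, and $w_3$ with $w_4$, on the first $k$ letters. Put $m=n-k$ and $\ell=\lfloor m/2\rfloor$. If $m\ge1$, the symmetry $(1,2)\leftrightarrow(3,4)$ lets us assume $w_1(k)\ne w_2(k)$. By $(\ast)$, for each $k$, such words have conditional probability at most
$$K_0^mM^{-2n}\quad\text{given }(w_2,w_4).\tag{13}$$

**Step 5: Volume of the frequencies.** With $\eta=\xi_1-\xi_2$,
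$$V=\xi_1\otimes(a_1-a_2)+\eta\otimes(a_2-a_4)+\xi_3\otimes(a_3-a_4).$$
Let $t$ be the distance from $a_1-a_2$ to the line spanned by $a_2-a_4$. Given $\xi_3$, projecting the rows of $V$ orthogonally to this line confines $\xi_1$ to a set of diameter $2\lambda^{n+1}/t$. Given $\xi_1$ and $\xi_3$, the bound $|a_2-a_4|\ge1$ confines $\eta$ to a set of diameter $2\lambda^{n+1}$. So the admissible frequencies have volume at most
$$C\lambda^{dn}\min\{1,\lambda^n/t\}.\tag{14}$$
If $t>\lambda^{k+\ell+1}$, the last factor is at most $\lambda^{\ell-1}$.

**Step 6: Nearly collinear words.** Suppose that $t\le\lambda^{k+\ell+1}$. We claim that $(w_2,w_4)$ then lies in a set of probability at most $2(K_0/M)^\ell$. We may assume $\ell\ge1$.

Let $a_1',a_2'$ be the vectors of $w_1,w_2$ with their first $k$ letters removed. Then $|a_1'-a_2'-b(a_2-a_4)|\le\lambda^{\ell+1}$ for some real $b$. Both differences have norm within $1.5\lambda$ of $\sqrt2$, so $\big||b|-1\big|\le3\lambda$. As in Step 2, for $j<\ell$ the vector
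$$\mathbf 1_{w_1(k+j)}-\mathbf 1_{w_2(k+j)}-\operatorname{sgn}(b)\big(\mathbf 1_{w_2(j)}-\mathbf 1_{w_4(j)}\big)$$
lies within $1/4$ of the span of the $j$-letter truncations of the two differences.

Choose $\operatorname{sgn}(b)$ and the first $k$ letters of $w_2$. Then reveal the triples $(w_1(k+j),w_2(k+j),w_4(j))$ in order of $j$. Since $k\ge1$, the letter $w_2(j)$ is already known at step $j$. By Step 1, the signed sum of the three new one-hot vectors takes at most $17^4$ values. Each value arises from at most $2M$ triples, because the letter with the minority sign determines the other two up to order.

Hence at most $2M^k(K_0M)^\ell$ of the $M^{k+2\ell}$ choices for the first $k+\ell$ letters of $w_2$ and the first $\ell$ letters of $w_4$ can occur. This proves the claim.

Combining (13), (14) and the claim, and using $M\ge1/\lambda$, we get
$$I_n'\le C\lambda^{dn}M^{-2n}\sum_{m\ge0}K_0^m(K_0\lambda)^{\lfloor m/2\rfloor}.$$
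The series converges because $K_0^3\lambda<1$. This proves (12). ∎

## J Proof of Lemma 8

By Lemma 7 and the Borel–Cantelli lemma, for almost every $z$ we have $|R_n-R_{n-1}|\le n(K_0\lambda)^{n/2}$ for large $n$. So $R_n$ converges. If its limit is zero, then
$$\limsup_n\tfrac1n\log R_n\le\tfrac12\log(K_0\lambda).\tag{15}$$
We show that the left side is almost surely bounded below by an absolute constant.

On the torus $\mathbb T^M$, put $\Pi(\vartheta)=M^{-1}|\sum_ge^{i\vartheta_g}|^2$. Write $\xi z=(\xi\cdot z_g)_g$. Then
$$M^n|\hat\alpha(\lambda^{-n}\xi)|^2=|\hat\alpha(\xi)|^2\prod_{k=1}^n\Pi(\lambda^{-k}\xi z).$$
Jensen's inequality gives
$$\log R_n\ge\int\psi^2\log|\hat\alpha|^2+\sum_{k=1}^nL_k(\log\Pi),\qquad L_k(f)\triangleq\int\psi(\xi)^2f(\lambda^{-k}\xi z)\,d\xi.$$
The first term is finite because $\hat\alpha$ is real-analytic and not identically zero.

By (10), $\lambda^{-k}\xi z$ is uniform on the torus for each $\xi\in\mathcal B$. Hence $\mathbb E_z|L_k(f)|\le\int|f|$, where the integral is over the uniform law on $\mathbb T^M$. If $f$ is a nontrivial character, then $L_k(f)\to0$ for almost every $z$, by the Riemann–Lebesgue lemma. Since trigonometric polynomials are dense, $\mathbb E_z|L_k(f)-\int f|\to0$ for every integrable $f$. Passing to an almost surely convergent subsequence of the Cesàro means, we obtain
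$$\limsup_n\tfrac1n\log R_n\ge\int\log\Pi\quad\text{almost surely}.$$

Let $S_M$ be a sum of $M$ independent uniform points on the unit circle. Jensen's formula gives $\mathbb E\log|S_M|=\mathbb E\log\max\{1,|S_{M-1}|\}$. The Berry–Esseen theorem, applied to the real part, gives $\mathbb P(|S_{M-1}|\le t)\le C_0t/\sqrt M$ for $t\ge1$, with $C_0$ absolute. Therefore
$$-\tfrac12\int\log\Pi=\mathbb E\log\frac{\sqrt M}{\max\{1,|S_{M-1}|\}}\le\int_1^{\sqrt M}\mathbb P(|S_{M-1}|\le t)\frac{dt}t\le C_0.$$
Choose $\lambda_0<K_0^{-3}$ with $\frac12\log(K_0\lambda_0)<-2C_0$. Then (15) fails almost surely, so the limit of $R_n$ is positive. ∎
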